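# The Price of Depth: Storage Bounds for Private Coded Gradient Computation with Sublinear Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coded training protocols let $N$ workers compute a gradient over $m$ samples, privately against any $T$ of them, while each worker holds a $1/K$ fraction of the data and the traffic does not grow with $m$. Their storage overhead $N/K$ grows with the degree of the gradient. We prove that this growth is unavoidable and find its leading constant. We consider sums over samples of a degree-$D$ polynomial in $D$ separately encoded features that contains the product of these features. The encoders may be nonlinear, and the workers may interact and use data-independent correlated randomness. If communication and leakage are $o(m)$ and the error vanishes, then $N/K\ge DT/(T+1)-O(\log^3D)$. Over large enough fields, linear codes approach $(DT+1)/(T+1)$. For $T\ge2D-3$ we prove $N\ge DT+1+(D-1)(K-1)$, which is exact for the product function and integer $K$ over large fields. The lower bounds extend to linear codes that mix features. For such codes they apply, with $D=2^{L+1}$, to exact gradients of networks with $L$ square-activation hidden layers in characteristic above $D$.**

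## I. Introduction

Private training on distributed workers has to balance three resources: the data each worker holds, the traffic between workers, and the size of the coalitions that learn nothing. The DeepPrivate protocol of Relan et al. [1], which builds on COPML [2], does well on all three. Each worker computes on a coded $1/K$ fraction of the data, any $T$ workers learn nothing, and the traffic of an iteration is independent of the number of samples $m$.

The protocol pays through the degree of the gradient. Lagrange coded computing (LCC) [3] uses $D(K+T-1)+1$ workers for degree $D$, and this degree doubles with each square-activation layer. DeepPrivate therefore trains one layer at a time.

It is natural to suspect that this obstacle belongs to LCC and not to the problem. A gradient is only a sum over samples. The workers could use a nonlinear code, talk for many rounds, or draw on a trusted initializer. We ask how much these freedoms can save while communication stays sublinear in $m$.

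Our results concern the model of Section II, in which $D$ features are encoded separately and the polynomial contains their product.

- **A converse for arbitrary encoders and protocols.** The storage overhead is at least $DT/(T+1)-O(\log^3D)$ for every $T\ge1$. Below this value, a single evaluation needs $\Omega(m)$ communication, even if the messages need not be private.
- **Tightness.** Over large enough fields, linear codes approach overhead $(DT+1)/(T+1)$. For $T=1$ the optimum is thus $(1/2+o(1))D$, whereas harmonic coding [4] has overhead about $D-1$.
- **An exact threshold.** For $T\ge2D-3$, integer $K$ and large fields, the product function needs exactly $DT+1+(D-1)(K-1)$ workers. This formula fails for some $K$ whenever $T\le D-3$.
- **Depth.** With any linear storage code in large characteristic, computing an exact end-to-end gradient with $o(m)$ communication requires overhead exponential in the number of square-activation layers.

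### Related works

The closest work is harmonic coding by Yu and Avestimehr [4]. For $T=1$, they compute a degree-$D$ sum with $(D-1)K+2$ workers. They prove optimality when each worker receives one linear combination of the $K$ blocks and the keys, and evaluates the polynomial once. The converse for LCC [3] also assumes linear encoding. We borrow from [4] the idea of using privacy to free one factor of the product.

Barkol, Ishai and Weinreb [5] showed that $D$-multiplicative secret sharing requires $N>DT$. Boyle et al. [6] limited multi-input homomorphic secret sharing with short outputs through multiparty communication complexity. These thresholds do not involve storage, which is our subject. Our reduction follows their approach and uses the Cauchy–Schwarz method of Babai, Nisan and Szegedy [7] and the density-restoring partition of Göös, Pitassi and Watson [8].

Our storage inequality adapts the use of Han's inequality [9] in multilevel diversity coding [10], [11]. There each source has a recovery threshold, while here each sample has its own arbitrary access structure. We also need to cover a set by members of given down-sets. Random orders were used for hypergraph coloring by Pluhár [12], and such covers are related to Talagrand's discrete convexity problem [13], recently resolved in [14], [15]. Those results allow constant-factor losses. We need leading constant one, and prove the required lemma directly.

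## II. Secure Distributed Gradient Computation

### A. System and Threat Models

Fix integers $D\ge2$, $T\ge1$ and $N$, and a real number $K>0$. Entropies are measured in symbols of a finite field $\mathbb F_q$. Call $f\in\mathbb F_q[x_1,\dots,x_D]$ *full* if it has total degree $D$ and the coefficient of $x_1\cdots x_D$ is nonzero.

Owner $i\in[D]$ holds a uniform vector $X_i\in\mathbb F_q^m$, the $i$th feature of $m$ samples. It applies an arbitrary randomized encoder with finite output and gives share $S_{ij}$ to worker $j$. The states $Z_i=(X_i,S_{i1},\dots,S_{iN})$ are independent across owners. We write $S_{iA}=(S_{ij})_{j\in A}$ and $X_{iU}=(X_{ik})_{k\in U}$.

The workers then run an interactive protocol, with all messages written on a common blackboard. They may use any correlated randomness independent of $(Z_1,\dots,Z_D)$, and their computation is unrestricted. The transcript determines an estimate $\hat F$ of
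$$F=\sum_{k=1}^m f(X_{1k},\dots,X_{Dk}).$$

Some restriction on the encoders is necessary, since an encoder that sees whole samples could compute $F$ itself. Section V-B treats the alternative restriction to linear encoders.

### B. Privacy and Efficiency Requirements

An *$\varepsilon$-scheme* has $m\ge1/\varepsilon$ and satisfies:

1) **Storage:** $\sum_{i,j}H(S_{ij})\le DNm/K$.
2) **Privacy:** $I(X_i;S_{iA})\le\varepsilon m$ for all $i$ and all $|A|\le T$.
3) **Communication:** for each value of the workers' randomness there are at most $q^{\varepsilon m}$ transcripts.
4) **Correctness:** $\mathbf P(\hat F\ne F)\le\varepsilon$.

We call $(N,K,T)$ *feasible* for $f$ if $\varepsilon$-schemes exist for every $\varepsilon>0$. The *overhead* is $N/K$. No privacy is required of the transcript, which only strengthens the lower bounds.

### C. DNN Architecture

For the application we take a network with $d$ inputs and $L$ hidden layers,
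$$\hat y=V\sigma(W_L\cdots\sigma(W_1x)\cdots),$$
where $\sigma$ squares each entry. The loss is $C=\frac12\sum_k\|\hat y_k-y_k\|^2$. Its gradient has degree $2^{L+1}$ in the data. The case $L=1$ is the network trained at each stage of [1].

## III. Building Blocks and Notation

### A. Two Standard Inequalities

Han's inequality [9] states that, for an index set $P$ of size $n$,
$$\sum_{v\in P}H(Y_{P\setminus v}\mid Z)\ge(n-1)H(Y_P\mid Z).\tag{1}$$

Next let $Z_1,\dots,Z_D$ be independent. Let $h$ and $\varphi_1,\dots,\varphi_D$ be complex functions of them, bounded by one in modulus, where $\varphi_i$ does not depend on $Z_i$. Applying Cauchy–Schwarz $D-1$ times as in [7] gives
$$\Big|\mathbb E\,h\prod_i\varphi_i\Big|^{2^{D-1}}\le\mathbb E_{Z^0,Z^1}\Big|\mathbb E_{Z_D}\prod_{\omega\in\{0,1\}^{D-1}}\mathcal C^{|\omega|}h(Z_1^{\omega_1},\dots,Z_{D-1}^{\omega_{D-1}},Z_D)\Big|.\tag{2}$$
Here $Z_i^0,Z_i^1$ are independent copies of $Z_i$, and $\mathcal C$ is complex conjugation.

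### B. Down-Sets

A *down-set* $\mathcal E$ on a finite set $\Omega$ is a nonempty family closed under taking subsets. Let $\lambda(\mathcal E)$ be the length of the longest prefix of a uniformly random ordering of $\Omega$ that lies in $\mathcal E$.

Suppose $\mathcal E$ contains all singletons. Give each $v\in\Omega$ an independent uniform mark $u_v\in[0,1]$, and put $A_t=\{v:u_v\le t\}$. Let $\theta$ be the minimum of $1/3$ and the first time at which $A_t\notin\mathcal E$. The *cost* of $\mathcal E$ is
$$c(\mathcal E,\Omega)=\mathbb E[1/\theta]=3+\int_0^{1/3}\mathbf P(A_t\notin\mathcal E)\,\frac{dt}{t^2}.\tag{3}$$
For $j\ge1$, the $(j+1)$st smallest mark has expected reciprocal $|\Omega|/j$, and its value is independent of the ordering. Truncating at $1$ instead of $1/3$ would therefore give exactly $|\Omega|\,\mathbb E[1/\lambda]$. Hence, for nonempty $\Omega$,
$$|\Omega|\,\mathbb E[1/\lambda]\le c(\mathcal E,\Omega)\le|\Omega|\,\mathbb E[1/\lambda]+2.\tag{4}$$

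## IV. Two Matching Codes

### A. The Grid Code

This code combines polynomial key distribution [16] with local share conversion [17]. Fix $a\ge1$, let $n=DT+1$, and suppose $q\ge n+T+1$. Choose a set $\Gamma$ of $n$ field elements and distinct points $\beta_0,\dots,\beta_T$ outside it.

The workers are the points of $\Gamma^a$. Each of the $an^{a-1}$ axis-parallel lines $\ell$ carries $T+1$ samples $x_{\ell,0},\dots,x_{\ell,T}$. If $\ell$ has direction $i$, let $\ell(z)$ be the point obtained by setting its $i$th coordinate to $z\in\mathbb F_q$.

Each feature is encoded independently, as follows. Draw independent uniform polynomials $R_0,\dots,R_T$ in $a$ variables, of degree at most $T$ in each variable. For each line, let $P_\ell$ be the polynomial of degree at most $T$ with
$$P_\ell(\beta_b)=x_{\ell,b}+R_b(\ell(\beta_b)),\qquad b=0,\dots,T.$$
Worker $u$ stores $R_0(u),\dots,R_T(u)$. For each direction $i$ it also stores $P_\ell(u_i)$, where $\ell$ is the line through $u$ in that direction. Larger datasets are encoded in independent blocks.

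The polynomial $Q_{\ell,b}(z)=P_\ell(z)-R_b(\ell(z))$ has degree at most $T$ and equals $x_{\ell,b}$ at $\beta_b$. Every worker on $\ell$ can compute its own evaluation of $Q_{\ell,b}$. If $\deg f\le D$, then $f(Q_{\ell,b}(z))$ has degree less than $n$. So $f(x_{\ell,b})$ is a fixed linear combination of values known to the workers on $\ell$. Each worker adds up its contributions and sends one symbol.

### B. Weighted Lagrange Encoding

For $f=x_1\cdots x_D$ we use a standard Reed–Solomon identity; compare [4], [18], [19]. Let $K$ be a positive integer, $N=DT+1+(D-1)(K-1)$, and $q\ge N+K$. Choose distinct points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K$, and let $\Pi$ be the monic polynomial with these roots.

For each block of $K$ samples, owner $i$ draws a uniform polynomial $p_i$ of degree at most $K+T-1$ subject to $p_i(\beta_k)=x_{ik}$. Owner 1 first multiplies $x_{1k}$ by $-\Pi'(\beta_k)$. Worker $j$ stores the values $p_i(\alpha_j)$, which are perfectly $T$-private as in [3].

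The product $p=p_1\cdots p_D$ has degree at most $N+K-2$. By Lagrange interpolation, the sum of $p/\Pi'$ over the roots of $\Pi$ is zero. Therefore
$$\sum_k x_{1k}\cdots x_{Dk}=\sum_j p(\alpha_j)/\Pi'(\alpha_j).$$

## V. Storage and Privacy Guarantees

**Theorem 1.** *The following hold with perfect $T$-privacy of the shares, no error, and one transmitted symbol per worker.*

*(a) For $q\ge DT+T+2$ and $a\ge1$, the grid code computes the sum of any polynomial of degree at most $D$, using $(DT+1)^a$ workers and overhead*
$$\frac{DT+1}{T+1}\Big(1+\frac{T+1}{a}\Big).$$

*(b) For integer $K$, $N=DT+1+(D-1)(K-1)$ and $q\ge N+K$, the triple $(N,K,T)$ is feasible for $x_1\cdots x_D$.*

Correctness was shown above. The grid code stores $n^a(a+T+1)$ symbols for $(T+1)an^{a-1}$ data symbols, and Appendix A proves its privacy. Our main result is the converse.

**Theorem 2.** *There is an absolute constant $C_1$ such that, if $(N,K,T)$ is feasible for a full polynomial of degree $D$, then*
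$$N\ge DT+1+\Big\lfloor\frac{DT+1}{T+2}\Big\rfloor(K-1),\tag{5}$$
$$\frac NK\ge\frac{DT}{T+1}-C_1\ln^3D.\tag{6}$$
*If either inequality fails, there is an $\varepsilon>0$, depending only on $N,K,T,D$, for which no $\varepsilon$-scheme exists over any field.*

The floor in (5) equals $D-1$ exactly when $T\ge2D-3$. Also, $(DT+1)/(T+1)<D-1$ exactly when $T\le D-3$. The two theorems therefore give the following.

**Corollary 3.** *For a full polynomial over a field with $q\ge DT+T+2$, the infimum of the feasible overheads is $DT/(T+1)+O(\log^3D)$, uniformly in $T$. For $x_1\cdots x_D$, integer $K$, $T\ge2D-3$ and large $q$, the minimum number of workers is $DT+1+(D-1)(K-1)$. For $T\le D-3$, overheads below $D-1$ are feasible over large fields.*

### A. Proof of the Converse

Consider an $\varepsilon$-scheme and fix $\delta\in(0,1/2]$. We first define which samples a coalition knows. Let $\mathcal K_i(A)$ be a largest set $U\subseteq[m]$ among those maximizing
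$$\delta|U|-H(X_{iU}\mid S_{iA}).$$

**Lemma 4.** *These sets have the following properties.*

*(a) $H(X_{i\mathcal K_i(A)}\mid S_{iA})\le\delta m$.*

*(b) If $U\cap\mathcal K_i(A)=\emptyset$, then $H(X_{iU}\mid S_{iA})\ge\delta|U|$.*

*(c) If $A\subseteq B$, then $\mathcal K_i(A)\subseteq\mathcal K_i(B)$.*

*(d) If $|A|\le T$, then $|\mathcal K_i(A)|\le2\varepsilon m$.*

*Proof.* Drop the index $i$. Write $g_A$ for the objective, $P=\mathcal K(A)$ and $Q=\mathcal K(B)$.

Comparing $P$ with $\emptyset$ gives $H(X_P\mid S_A)\le\delta|P|$, which proves (a). If $|A|\le T$, privacy bounds the left side below by $|P|-\varepsilon m$, which proves (d). Comparing $P$ with $P\cup U$ gives $\delta|U|\le H(X_U\mid X_P,S_A)$, which proves (b).

Since conditioning reduces entropy,
$$g_B(P\cup Q)-g_B(Q)\ge g_A(P)-g_A(P\cap Q)\ge0.$$
So $P\cup Q$ maximizes $g_B$. As $Q$ is a largest maximizer, $P\subseteq Q$. □

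For each owner and sample define
$$\mathcal D_{ik}=\{A\subseteq[N]:k\notin\mathcal K_i(A)\}.$$
These families are closed under taking subsets. We classify the samples as follows.

- Sample $k$ is *regular* if every $\mathcal D_{ik}$ contains all sets of size at most $T$.
- A regular sample is *hidden* if $[N]$ has a partition $G_1,\dots,G_D$ with $G_i\in\mathcal D_{ik}$ for all $i$ and $|G_i|\le T$ for some $i$. Empty parts are allowed.
- A regular sample that is not hidden is *good*.

For regular $k$, let $\mathcal E_{ik}$ be the down-set of coalitions that lie in $\mathcal D_{ik}$ after deleting at most one worker. Put $\lambda_{ik}=\lambda(\mathcal E_{ik})$. If $k$ is good, then $[N]\notin\mathcal D_{ik}$ for every $i$. In that case $N>T$ and $\lambda_{ik}\ge T+1$.

The proof rests on four lemmas. The first says that low communication forces almost every sample to be good.

**Lemma 5.** *For every $\gamma\in(0,1)$ there is an $\varepsilon_0(N,D,\delta,\gamma)>0$ such that, if $\varepsilon\le\varepsilon_0$, at least $(1-\gamma)m$ samples are good.*

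The second charges each good sample a portion of the storage.

**Lemma 6.** *For $t\in\{0,T\}$ and every owner $i$,*
$$\sum_{k\text{ good}}\mathbb E\frac1{\lambda_{ik}-t}\le\frac1N\sum_jH(S_{ij})+N(\varepsilon+\delta)m.$$

The last two are combinatorial. They will show that a sample with a small charge must be hidden.

**Lemma 7.** *For down-sets $\mathcal E_1,\dots,\mathcal E_r$ on $\Omega$, there are disjoint $E_i\in\mathcal E_i$ with*
$$\sum_i|E_i|\ge\min\Big\{|\Omega|-r+1,\ \sum_i\mathbb E\lambda(\mathcal E_i)\Big\}.$$

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal E_1,\dots,\mathcal E_r$ be down-sets on $\Omega$ that contain all singletons and have mean cost $\bar c$. If $r\ge\bar c+C_0\ln^3\bar c$, then $\Omega=E_1\cup\dots\cup E_r$ for some $E_i\in\mathcal E_i$.*

Appendices B–D prove these lemmas.

*Proof of Theorem 2.* Let $1\le r\le D-1$, and let $I$ be a set of $r$ owners with the least total storage. Define $K'$ by
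$$\frac1{K'}=\frac{1/K+N(\varepsilon+\delta)}{1-\gamma}.$$
For either value of $t$, Lemmas 5 and 6 give a good sample $k$ with
$$\frac1r\sum_{i\in I}\mathbb E\frac1{\lambda_{ik}-t}\le\frac1{K'}.\tag{7}$$

Suppose disjoint sets $E_i\in\mathcal E_{ik}$, $i\in I$, leave $w$ workers uncovered. Deleting at most one worker from each $E_i$ puts it in $\mathcal D_{ik}$. If the remaining workers fit into $D-r$ groups of size at most $T$, then $k$ is hidden. Hence
$$w+r\ge(D-r)T+1.\tag{8}$$

For (5), take $t=T$ and $r=\lfloor(DT+1)/(T+2)\rfloor$. Then $1\le r\le D-1$ and $(D-r)T\ge2r-1$, so (8) forces $w\ge r$. The sets given by Lemma 7 thus cover fewer than $N-r+1$ workers. It follows that
$$\sum_{i\in I}\mathbb E\lambda_{ik}\le N-(D-r)T+r-1.$$
Jensen's inequality applied to (7) gives $\sum_{i\in I}(\mathbb E\lambda_{ik}-T)\ge rK'$. Together these yield $N\ge DT+1+r(K'-1)$.

For (6), take $t=0$ and $r=\lfloor DT/(T+1)\rfloor$. Then $1\le r\le D-1$ and $r\le(D-r)T$, so (8) rules out $w=0$. By Lemma 8, the mean cost $\bar c$ of the families $\mathcal E_{ik}$, $i\in I$, satisfies $r<\bar c+C_0\ln^3\bar c$. Either $\bar c\ge r$ or $\bar c<D$, and in both cases $\bar c\ge r-C_0\ln^3D$. By (4) and (7), $\bar c\le N/K'+2$. Therefore
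$$N/K'\ge DT/(T+1)-3-C_0\ln^3D.$$

Choosing first $\delta,\gamma$ and then $\varepsilon$ small makes $K'$ arbitrarily close to $K$. None of these choices depends on the field or on $f$. □

### B. End-to-End Training

A *linear storage code* gives worker $j$ a linear function of all $dm$ feature values and of uniform random pads. It may mix features and samples in any way. It has parameter $K$ if the shares have total entropy at most $Ndm/K$. The coded data used in the iterations of [1] has this form.

**Corollary 9.** *Fix the network of Section II-C, put $D=2^{L+1}$, and work in characteristic greater than $D$. Let the features be stored with a perfectly $T$-private linear code with parameter $K$. Suppose that, for all weights and data, the workers can compute the exact gradient from these shares and any encoding of the labels, with $o(m)$ communication and vanishing error as $m\to\infty$. Then (5) and (6) hold. In particular,*
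$$N/K\ge2^{L+1}\,T/(T+1)-O(L^3).$$

*Proof.* Set the labels to zero. For a feature $b$, let $W_1$ have a single entry $1$ in position $(1,b)$. Let $W_2,\dots,W_L,V$ have a single entry $1$ in position $(1,1)$. Then $\partial C/\partial V_{11}=\sum_kx_{bk}^D$. So $d$ runs compute the sum of the $D$th powers of all $dm$ feature values.

Now let $D$ owners encode independent uniform vectors in $\mathbb F_q^{dm}$ with this code. By adding their shares, the workers obtain an encoding of the sum of these vectors. They can therefore solve the problem of Section II, with $dm$ samples, for $f=(x_1+\dots+x_D)^D$. This polynomial is full because $D!\ne0$. Theorem 2 applies. □

Secret-shared weights and outputs do not avoid the bound. Shares of fixed weights are data-independent randomness, and opening the gradient has a cost independent of $m$.

The leading constant is attainable over large enough fields. The gradient is a linear combination of the sample moments of degree at most $D$, and the grid code gives the workers additive shares of these moments. They can reshare them and run gradient descent with the BGW protocol [20], keeping both data and model $T$-private. The communication is independent of $m$, although the number of moments makes this impractical for large networks.

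## VI. Complexity Analysis

TABLE I. Storage needed for a degree-$D$ sum with $o(m)$ communication.

| Result | Workers | Limiting overhead | Scope |
|---|---|---|---|
| LCC [3] | $D(K+T-1)+1$ | $D$ | all $T$ |
| Harmonic coding [4] | $(D-1)K+2$ | $D-1$ | $T=1$ |
| Grid code | $(DT+1)^a$ | $(DT+1)/(T+1)$ | all $T$ |
| Converse (5) | $\ge DT+1+(D-1)(K-1)$ | $\ge D-1$ | $T\ge2D-3$ |
| Converse (6) | — | $\ge DT/(T+1)-O(\log^3D)$ | all $T$ |

For the shallow network of [1] we have $D=4$; the degree 9 used there also counts the weights. When $T\ge5$, Corollary 9 gives $N\ge3K+4T-2$. The $9K+9T-8$ workers of DeepPrivate are then within a factor of three of the best possible for linear storage.

The grid code saves storage but not arithmetic, since it makes $DT+1$ evaluations of $f$ per sample. We have not optimized $C_1$, and (5) is the more useful bound for moderate $D$.

## VII. Conclusion and Future Research

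For separately encoded features, neither nonlinear encoding nor sublinear interaction removes the factor $D$ from private coded computation. The best possible overhead is $DT/(T+1)$, up to an additive $O(\log^3D)$. For linear storage, exact end-to-end gradients consequently require overhead exponential in depth, or communication linear in $m$.

The converse has limits. It concerns exact evaluation from the stored shares, so it does not exclude minibatch approximations. Nor does it exclude paying $\Omega(m)$ communication once to build a nonlinear summary of the data. For $T<2D-3$ the exact optimum remains open in general, as does the removal of the logarithmic term in Lemma 8.

## References

[1] Relan, N., Jiang, Y., Li, S., Raynor, R., and Kannan, S. DeepPrivate: Scalable distributed DNN training with data and model privacy.

[2] So, J., Güler, B., and Avestimehr, A. S. A scalable approach for privacy-preserving collaborative machine learning. arXiv:2011.01963, 2020.

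[3] Yu, Q., Li, S., Raviv, N., Kalan, S. M. M., Soltanolkotabi, M., and Avestimehr, A. S. Lagrange coded computing: Optimal design for resiliency, security, and privacy. *AISTATS*, 2019.

[4] Yu, Q. and Avestimehr, A. S. Harmonic coding: An optimal linear code for privacy-preserving gradient-type computation. arXiv:1904.13206, 2019.

[5] Barkol, O., Ishai, Y., and Weinreb, E. On $d$-multiplicative secret sharing. *J. Cryptology*, 2010.

[6] Boyle, E., Gilboa, N., Ishai, Y., Lin, H., and Tessaro, S. Foundations of homomorphic secret sharing. *ITCS*, 2018.

[7] Babai, L., Nisan, N., and Szegedy, M. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 1992.

[8] Göös, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. *FOCS*, 2017.

[9] Han, T. S. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.

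[10] Roche, J. R., Yeung, R. W., and Hau, K. P. Symmetrical multilevel diversity coding. *IEEE Trans. Inf. Theory*, 1997.

[11] Balasubramanian, A., Ly, H. D., Li, S., Liu, T., and Miller, S. L. Secure symmetrical multilevel diversity coding. arXiv:1201.1935, 2012.

[12] Pluhár, A. Greedy colorings of uniform hypergraphs. *Random Structures & Algorithms*, 2009.

[13] Talagrand, M. Are many small sets explicitly small? *STOC*, 2010.

[14] Li, C. On $p$-spread measures. arXiv:2609.08967, 2026.

[15] OpenAI. Talagrand's discrete-convexity conjecture. Preprint, 2026.

[16] Blundo, C., De Santis, A., Herzberg, A., Kutten, S., Vaccaro, U., and Yung, M. Perfectly-secure key distribution for dynamic conferences. *CRYPTO*, 1992.

[17] Cramer, R., Damgård, I., and Ishai, Y. Share conversion, pseudorandom secret-sharing and applications to secure computation. *TCC*, 2005.

[18] Mital, N., Ling, C., and Gündüz, D. Secure distributed matrix computation with discrete Fourier transform. *IEEE Trans. Inf. Theory*, 2022.

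[19] Krishna, A. and Tillich, J.-P. Towards low overhead magic state distillation. arXiv:1811.08461, 2018.

[20] Ben-Or, M., Goldwasser, S., and Wigderson, A. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

## Appendix A: Privacy of the Grid Code

Let $|A|\le T$, and let $\mathcal L$ be the set of lines meeting $A$. The view of $A$ is a function of the keys $R_b(u)$, $u\in A$, and the masked values $x_{\ell,b}+R_b(\ell(\beta_b))$, $\ell\in\mathcal L$. The $R_b$ are independent. So it suffices to show, for each $b$, that the masks $R_b(\ell(\beta_b))$ are independent and uniform given the keys.

Fix $\ell\in\mathcal L$, of direction $i$. At most $T-1$ other lines $\ell'\in\mathcal L$ are parallel to it. For each, choose a coordinate $j(\ell')\ne i$ in which it differs from $\ell$. Consider the polynomial
$$\prod_{j\ne i}(z_j-\beta_b)\prod_{u\in A}(z_i-u_i)\prod_{\ell'}\big(z_{j(\ell')}-\ell'_{j(\ell')}\big).$$
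It has degree at most $T$ in each variable and is nonzero at $\ell(\beta_b)$. The first product vanishes at the mask points of lines in other directions. The second vanishes on $A$. The third vanishes at the mask points of the other parallel lines. Thus each mask can be varied while all keys and all other masks stay fixed, which proves the claim. □

## Appendix B: Proof of Lemma 5

By Lemma 4(d), at most $D2^{N+1}\varepsilon m$ samples are irregular. This is at most $\gamma m/2$ for small $\varepsilon$. Suppose that at least $\gamma m/2$ samples are hidden. We derive a contradiction.

Some set $U_0$ of at least $\gamma m/(2D^{N+1})$ hidden samples shares one partition $G_1,\dots,G_D$ and one index of a part of size at most $T$. Relabel so that this index is $D$, and put $Y_i=S_{iG_i}$. By Lemma 4(b) and privacy,
$$H(X_{iU}\mid Y_i)\ge\delta|U|\quad(U\subseteq U_0,\ i<D),\qquad I(X_D;Y_D)\le\varepsilon m.\tag{9}$$
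Fix the workers' randomness so that the error is still at most $\varepsilon$.

**Step 1: spreading the first $D-1$ features.** Put $\beta=\delta/2$ and $p=q^{-\beta}$. Call a random vector $X$ *spread on $U$* if $\mathbf P(X_P=x)\le p^{|P|}$ for all $P\subseteq U$ and all $x$.

Given any random vector $X_U$, we partition its support as in [8]. Condition on the part of the support not yet removed. Choose a maximal $P\subseteq U$ for which some event $X_P=x$ has conditional probability at least $p^{|P|}$. Remove this event as the next cell. By maximality, $X$ is spread on $U\setminus P$ within that cell.

Let $\Lambda\in\{1,2,\dots\}$ be the index of the cell containing $X_U$, and let $U(\Lambda)$ be its set $U\setminus P$. Each step removes at least a fraction $p^{|U|}$ of the remaining probability. So $\mathbb E\Lambda\le p^{-|U|}$, and
$$H(\Lambda)\le\log_q(e\,\mathbb E\Lambda)\le\beta|U|+2.$$
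Since $H(X_U)\le H(\Lambda)+\mathbb E|U(\Lambda)|$, we get
$$\mathbb E|U(\Lambda)|\ge H(X_U)-\beta|U|-2.$$

For $i=1,\dots,D-1$ in turn, apply this to $X_{iU_{i-1}}$ conditioned on $Y_i$. It produces a label $\Lambda_i$ and a set $U_i\subseteq U_{i-1}$. The set $U_{i-1}$ depends only on earlier owners, so (9) gives $\mathbb E|U_i|\ge\beta\,\mathbb E|U_{i-1}|-2$.

Put $U=U_{D-1}$ and $\gamma_1=\beta^{D-1}\gamma/(8D^{N+1})$. For small $\varepsilon$, and hence large $m$, we have $\mathbb E|U|\ge2\gamma_1m$. Therefore
$$\mathbf P(|U|\ge\gamma_1m)\ge\gamma_1.$$

Let $\Xi=(Y_1,\dots,Y_D,\Lambda_1,\dots,\Lambda_{D-1})$. Fixing $\Xi$ imposes a separate condition on each $Z_i$. So given $\Xi$, the $Z_i$ are independent, and $X_1,\dots,X_{D-1}$ are all spread on $U$.

**Step 2: the last feature.** Let $\iota=\log_q\big(q^m\,\mathbf P(X_D\mid Y_D)\big)$. Its mean is at most $\varepsilon m$. Since $\mathbf P(\iota<-x)\le q^{-x}$, its negative part has mean at most $2$. Markov's inequality and $m\ge1/\varepsilon$ give $\mathbf P(\iota>\sqrt\varepsilon\,m)\le3\sqrt\varepsilon$.

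Let $\mathcal G$ be the event that $|U|\ge\gamma_1m$ and $\iota\le\sqrt\varepsilon\,m$. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Correctness gives
$$\big|\mathbb E[\mathbf 1_{\mathcal G}\,\chi(F-\hat F)]\big|\ge\gamma_1-3\sqrt\varepsilon-2\varepsilon.\tag{10}$$

**Step 3: one transcript.** Fix a value of $\Xi$ with $|U|\ge\gamma_1m$, and fix a transcript. The indicator of this transcript is a product of one function of each worker's shares. For $j\in G_i$ the share $S_{ij}$ is fixed by $\Xi$, so the factor of worker $j$ does not depend on $Z_i$.

Every monomial of $f$ other than $\kappa x_1\cdots x_D$, where $\kappa\ne0$, omits some variable. Its contribution to $\chi(F)$ can therefore be absorbed into a function $\varphi_i$ of the kind in (2).

Replace the law of $Z_D$ by one in which $X_D$ is uniform, keeping the conditional law of the shares given $X_D$ and $Y_D$ wherever it is defined. On $\mathcal G$, the original density with respect to this law is at most $q^{\sqrt\varepsilon m}$. After dividing by that number, absorb the density and the indicator of $\mathcal G$ into $\varphi_1$.

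Now apply (2) with $h=\chi(\kappa\sum_k\prod_iX_{ik})$. The inner expectation is
$$\mathbb E_{X_D}\,\chi\Big(\kappa\sum_kX_{Dk}\prod_{i<D}(X^0_{ik}-X^1_{ik})\Big).$$
It vanishes unless the agreement sets $M_i=\{k\in U:X^0_{ik}=X^1_{ik}\}$ cover $U$.

These sets are independent, and spreadness gives $\mathbf P(P\subseteq M_i)\le p^{|P|}$. We claim that $M_1\cup\dots\cup M_j$ contains $P$ with probability at most $p_j^{|P|}$, where $p_j=1-(1-p)^j$. Write $M$ for the union of the first $j-1$ sets. The probability is at most
$$\mathbb E\,p^{|P\setminus M|}=\mathbb E\prod_{k\in P}\big(p+(1-p)\mathbf 1_{k\in M}\big)\le\big(p+(1-p)p_{j-1}\big)^{|P|}=p_j^{|P|},$$
where the inequality follows by expanding the product and using induction.

As a function of real $q\ge2$, the quantity $-\log_qp_{D-1}$ is continuous and positive, and it tends to $\beta$. It is therefore at least some $\beta'=\beta'(\delta,D)>0$.

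Sum over transcripts and average over $\Xi$. The left side of (10) is then at most
$$q^{(\varepsilon+\sqrt\varepsilon-\beta'\gamma_12^{1-D})m}.$$
For small $\varepsilon$ and $m\ge1/\varepsilon$, this contradicts (10) for every $q\ge2$. □

## Appendix C: Proof of Lemma 6

We may assume that a good sample exists, so $N>T$. Drop the index $i$ and put $\eta=(\varepsilon+\delta)m$. Order the workers uniformly at random, let $B_s$ be the first $s$ of them, and define
$$h_s=\mathbb E\,H(S_{B_s}\mid S_{B_t}).$$
The expectation is over the ordering only. Note that $h_{t+1}\le\frac1N\sum_jH(S_j)$.

Fix an ordering and an $s\ge t+2$. Put $n=s-t$ and
$$R_s=\bigcap_{v\in B_s}\mathcal K(B_s\setminus v).$$
For $v\in B_s\setminus B_t$, privacy and Lemma 4(a) give
$$I(X_{R_s};S_{B_s\setminus v}\mid S_{B_t})\ge|R_s|-\eta.$$
Also $I(X_{R_s};S_{B_s}\mid S_{B_t})\le|R_s|$. Apply (1) to the shares indexed by $B_s\setminus B_t$, conditioned on $(S_{B_t},X_{R_s})$. Adding the mutual informations back yields
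$$\sum_{v\in B_s\setminus B_t}H(S_{B_s\setminus v}\mid S_{B_t})-(n-1)H(S_{B_s}\mid S_{B_t})\ge|R_s|-n\eta.$$
Average over orderings and divide by $n(n-1)$:
$$\frac{h_{s-1}}{n-1}-\frac{h_s}{n}\ge\frac{\mathbb E|R_s|}{n(n-1)}-\eta.\tag{11}$$
Privacy and Lemma 4(a) also give
$$h_N\ge|\mathcal K([N])|-\eta.\tag{12}$$

Add (11) over $s=t+2,\dots,N$, and add (12) divided by $N-t$. The left side telescopes to $h_{t+1}$, and the error terms total at most $N\eta$.

A good sample $k$ belongs to $\mathcal K([N])$. It belongs to $R_s$ exactly when $B_s\notin\mathcal E_k$, that is, when $s>\lambda_k$. Its contribution to the right side is thus the expectation of
$$\sum_{s=\lambda_k+1}^N\frac1{(s-t)(s-t-1)}+\frac1{N-t}=\frac1{\lambda_k-t}.$$
The other samples contribute nonnegative amounts. □

## Appendix D: The Covering Lemmas

*Proof of Lemma 7.* Assume that no disjoint choice covers $|\Omega|-r+1$ elements. Read a uniformly random ordering in $r$ stages. At stage $i$, read new elements until they first form a set outside $\mathcal E_i$. Discard the last one, and call the rest $E_i$.

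No stage runs out of elements. Otherwise the elements left at that stage would form a member of $\mathcal E_i$, and we would have covered all but $i-1$ elements.

The number $\tau$ of elements read before stage $i$ is a stopping time. Reversing the order of the elements after position $\tau$ is therefore an involution on orderings, and it preserves the uniform distribution. After this reversal, stage $i$ reads the original ordering from its far end, and it stops before reaching the first $\tau$ elements. Thus $|E_i|$ has the law of $\lambda(\mathcal E_i)$. Some ordering has $\sum_i|E_i|$ at least its mean. □

For Lemma 8 we cannot afford to discard an element at each stage. Instead we keep that element, and compensate by weighting the chosen set by $1/\theta$.

**Lemma 10.** *Let $\mathcal E,\mathcal E'$ be down-sets on $\Omega$ that contain all singletons and have costs $c,c'$. Let $\theta$ be the stopping time of $\mathcal E$ in (3), and put $E=\{v:u_v<\theta\}\in\mathcal E$. Then*
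$$\mathbb E\Big[\frac{c(\mathcal E',\Omega\setminus E)}\theta\Big]\le(c-1)c'+6\ln c\,\ln c',$$
*where $\mathcal E'$ is restricted to subsets of $\Omega\setminus E$.*

*Proof.* Let $g$ and $g'$ be the indicators of lying outside $\mathcal E$ and $\mathcal E'$. Write $\partial_vg(A)=g(A\cup v)-g(A\setminus v)$. Using the same marks, put $B_s=\{v:u_v\ge1-s\}$ and
$$\frac1{\theta'}=3+\int_0^{1/3}g'(B_s)\,\frac{ds}{s^2},$$
so that $\mathbb E[1/\theta']=c'$. All integrals below converge, because both families contain the singletons.

Let $\mathcal F$ record $\theta$ and the elements with marks at most $\theta$, together with those marks. Given $\mathcal F$, the other marks are independent and uniform on $(\theta,1]$. The set $\Omega\setminus E$ consists of these other elements and, if $\theta<1/3$, the element $w$ with mark $\theta$.

Given $\mathcal F$, take $B_s$ and add $w$, if it exists, with probability $s/(1-\theta)$. This is a random subset of $\Omega\setminus E$ of density $s/(1-\theta)$. Substitute it in (3), and enlarge the range of $s$ from $[0,(1-\theta)/3]$ to $[0,1/3]$. This gives
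$$c(\mathcal E',\Omega\setminus E)\le3\theta+(1-\theta)\,\mathbb E[1/\theta'\mid\mathcal F]+\int_0^{1/3}\mathbb E[\partial_wg'(B_s)\mid\mathcal F]\,\frac{ds}s,\tag{13}$$
where the last term is absent if $w$ does not exist.

Divide (13) by $\theta$ and take expectations. An element $v$ with mark $t<1/3$ equals $w$ exactly when $\partial_vg(A_t)=1$. The last term therefore becomes
$$\int_0^{1/3}\!\!\int_0^{1/3}\sum_v\mathbb E[\partial_vg(A_t)\,\partial_vg'(B_s)]\,\frac{dt\,ds}{ts}.$$
Moreover,
$$\mathbb E\frac1{\theta\theta'}=cc'+\int_0^{1/3}\!\!\int_0^{1/3}\operatorname{Cov}(g(A_t),g'(B_s))\,\frac{dt\,ds}{t^2s^2}.$$
Hence the quantity to be bounded is at most
$$3+(c-1)c'+\int_0^{1/3}\!\!\int_0^{1/3}J(t,s)\,\frac{dt\,ds}{t^2s^2},\tag{14}$$
where
$$J(t,s)=\operatorname{Cov}(g(A_t),g'(B_s))+ts\sum_v\mathbb E[\partial_vg(A_t)\,\partial_vg'(B_s)].$$

The two terms of $J$ cancel to first order. To see this, let $\xi_v$ and $\zeta_v$ be the indicators of $v\in A_t$ and $v\in B_s$, normalized to mean zero and variance one. The two events are disjoint, so
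$$\mathbb E\,\xi_v\zeta_v=-\varrho,\qquad\varrho=\sqrt{\frac{ts}{(1-t)(1-s)}}\le\frac12.$$
Expand
$$g(A_t)=\sum_Pa_P\prod_{v\in P}\xi_v,\qquad g'(B_s)=\sum_Pb_P\prod_{v\in P}\zeta_v.$$
The covariance equals $\sum_{P\ne\emptyset}(-\varrho)^{|P|}a_Pb_P$. The operator $\partial_v$ deletes a factor $\xi_v$ and divides by $\sqrt{t(1-t)}$, and it acts similarly on $\zeta_v$. So the second term of $J$ equals $-\sum_P|P|(-\varrho)^{|P|}a_Pb_P$. Consequently
$$J=\sum_{|P|\ge2}(1-|P|)(-\varrho)^{|P|}a_Pb_P.$$

For $j\ge2$ we have $(j-1)\varrho^j\le\varrho^2\le\frac94ts$. Put $\mu(t)=\mathbb E\,g(A_t)$ and $\mu'(s)=\mathbb E\,g'(B_s)$. Cauchy–Schwarz and Parseval give
$$|J|\le\tfrac94\,ts\sqrt{\mu(t)\mu'(s)}.$$
Split the range at $1/c$, and apply Cauchy–Schwarz and (3) to the first part:
$$\int_0^{1/3}\sqrt{\mu(t)}\,\frac{dt}t\le\Big(\frac1c\int_0^{1/c}\mu(t)\,\frac{dt}{t^2}\Big)^{1/2}+\ln\frac c3\le1+\ln\frac c3\le\ln c.$$
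The same holds for $\mu'$. So the integral in (14) is at most $\frac94\ln c\ln c'$. Since $c,c'\ge3$, the lemma follows. □

*Proof of Lemma 8.* Suppose $n\ge2$ families remain, with costs $c_1,\dots,c_n$ of mean $x$ on the current ground set $\Omega$. Let $\theta_i$ and $E_i$ be as in Lemma 10 for family $i$. Then
$$\sum_i\mathbb E\Big[\frac1{\theta_i}\sum_{j\ne i}c(\mathcal E_j,\Omega\setminus E_i)\Big]\le\sum_{i\ne j}\big(c_ic_j-c_j+6\ln c_i\ln c_j\big)\le n(n-1)\big(x^2-x+6\ln^2x\big).$$
The last step uses concavity of the logarithm and the inequality $\sum_{i\ne j}y_iy_j\le n(n-1)\bar y^2$, where $\bar y$ is the mean of the $y_i$.

The total weight is $\sum_i\mathbb E[1/\theta_i]=nx$. So for some $i$ and some outcome $E_i\in\mathcal E_i$, the other families have mean cost at most
$$x-1+\frac{6\ln^2x}{x}\tag{15}$$
on $\Omega\setminus E_i$. Remove this set and this family.

Fix an integer $b\ge3$ such that $6\ln^2x/x\le1/2$ for all $x\ge b$, and take $C_0=18+2b$. Repeat the removal while the mean cost is at least $b$.

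The successive means $x_0=\bar c,x_1,\dots$ decrease by at least $1/2$ at each step. Hence the sum of $1/x_j$ over the steps performed is at most $1+2\ln\bar c$. By (15), the number of steps is at most
$$\bar c+6\ln^2\bar c\,(1+2\ln\bar c)\le\bar c+18\ln^3\bar c.$$
At least $2b$ families therefore remain throughout. The process ends with a ground set $\Omega'$ on which their mean cost is below $b$.

If $\Omega'$ is empty, we are done. Otherwise take the $b$ remaining families of least cost. By Jensen's inequality and (4), they satisfy
$$\sum_i\mathbb E\lambda(\mathcal E_i)\ge|\Omega'|\sum_i\frac1{c(\mathcal E_i,\Omega')}\ge|\Omega'|.$$
By Lemma 7 they cover all but at most $b-1$ elements of $\Omega'$. The other remaining families cover those elements as singletons. □
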